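# Minimax separation for testing $k$-monotonicity in discrete distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability mass function on $\{0,\dots,M\}$ is $k$-monotone when the minimum $\rho_k$ of its signed $k$-th differences is non-negative. Balabdaoui and Di Noia proposed a test based on the empirical value of $\rho_k$, with a sufficient condition for detection that worsens as $M$ grows. We determine the smallest violation that any test can detect from $n$ observations. For fixed error probabilities, known $M\ge k$ and $n\ge k$, its order is $2^k/\sqrt n$ multiplied by
$$k^{-1/2}\ \ (M\le k^2),\qquad M^{-1/4}\sqrt{\log(eM/k^2)}\ \ (k^2\le M\le k^3),\qquad k^{-3/4}\sqrt{\log(ek)}\ \ (M\ge k^3).$$
Thus the exponential dependence on $k$ is unavoidable, but for large $k$ the problem becomes easier as the support grows. As $k\to\infty$, we find the exact constants for $k^2\ll M\ll k^3$ and for $M\gg k^3$. For $k=1$, fixed $M$ and the customary error probabilities, we find the exact constant as $n\to\infty$; it does not depend on $M$. The proofs rest on sharp bounds for the point masses of $k$-monotone distributions.

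## 1 Introduction

### 1.1 Background

The constraint of $k$-monotonicity extends monotonicity ($k=1$) and convexity ($k=2$). It is used to model species abundances, where large values of $k$ are of practical interest. Giguelay and Huet (2018) tested it through the smallest empirical $k$-th difference. Balabdaoui and Di Noia (2024) refined the calibration by estimating the knots of the probability mass function (p.m.f.). They also changed the definition, imposing the inequalities only within the support.

Both papers give sufficient conditions for power, and both conditions contain the square root of the logarithm of the support size. For a support $\{0,\dots,M\}$ and $d_k=M-k+1$, Theorem 4 of Balabdaoui and Di Noia asks for
$$|\rho_k|\gtrsim 2^kk^{-1/4}\sqrt{\frac{\log(ed_k)}{n}}\tag{1}$$
and for a sample size at least of order $d_k^3$. To our knowledge, no minimax lower bound is available for this problem.

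Optimal rates are known for related questions. Acharya, Daskalakis and Kamath (2015) treat monotonicity with separation in total variation. Kotekal, Chhor and Gao (2024) obtain rates and constants for testing a simple multinomial hypothesis in the supremum norm. Here the null hypothesis is composite, and the main difficulty is to find its least favourable members.

### 1.2 Contributions

The error probabilities are fixed throughout, and the upper bounds treat $M$ as known.

1. We determine how variable an empirical $k$-th difference can be under the null hypothesis. The answer changes at $M\asymp k^2$ and at $M\asymp k^3$ (Theorem 1).
2. We obtain the minimax separation in $\rho_k$, up to constants, for all $k\ge1$, $M\ge k$ and $n\ge k$ (Theorem 2).
3. As $k\to\infty$, we obtain the exact constants for $k^2\ll M\ll k^3$ and for $M\gg k^3$ (Theorem 3). The second regime includes $M=\infty$, which corresponds to the definition used by Giguelay and Huet.
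4. For $k=1$ and sufficiently small error probabilities, we show that testing $M$ inequalities costs asymptotically no more than testing one (Theorem 4).

We also show that the constants in the separation theorem of Balabdaoui and Di Noia need a correction (Remark 1).

Several tools are borrowed. The lower bound uses the truncated second moment method (Ingster and Suslina, 2003). The idea of placing interpolation nodes at the perfect squares is taken from Špalek (2008), who credits Buhrman and Szegedy. The quadrature inequalities for higher-order convex functions are classical; we use them as stated by Wąsowicz (2008).

### 1.3 Organisation of the paper

Section 2 studies the variability of the sample differences. Section 3 contains the minimax results and the comparison with earlier tests, and Section 4 treats $k=1$. All proofs are in Section 5.

## 2 Variability of $k$-monotonicity sample statistics

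Let $k\ge1$ and $k\le M\le\infty$. Put $\mathcal S=\{0,\dots,M\}$ and $\mathcal S_k=\{0,\dots,M-k\}$, both read as $\mathbb N_0$ if $M=\infty$. With
$$\psi_j(x)=(-1)^{x-j}\binom{k}{x-j},$$
define, for a p.m.f. $p$ on $\mathcal S$,
$$\nabla^kp(j)=\mathrm E_p\psi_j,\qquad v_j(p)=\mathrm E_p\psi_j^2,\qquad \rho_k(p)=\inf_{j\in\mathcal S_k}\nabla^kp(j).$$
The class of $k$-monotone p.m.f.s is $\mathcal K=\{p:\rho_k(p)\ge0\}$. We allow $p$ to vanish at some points.

Let $\widehat p_n$ be the empirical p.m.f. of an i.i.d. sample $X_1,\dots,X_n$. The variance of $\sqrt n\,\nabla^k\widehat p_n(j)$ is at most $v_j(p)$, with equality when $\nabla^kp(j)=0$. Set
$$V=\sup_{p\in\mathcal K}\sup_{j\in\mathcal S_k}v_j(p),\qquad A=\binom{2k}{k},\qquad B=\binom{k}{\lfloor k/2\rfloor},$$
so that $A\asymp B^2\sqrt k$ and $B\asymp2^k/\sqrt k$. The results depend on $M$ through
$$b=\max\Big\{1,\ \min\Big(\frac{\sqrt M}{k},\ \sqrt k\Big)\Big\}.$$
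Limits are taken along sequences of $(n,k,M)$. We single out two regimes, in both of which $b\to\infty$:

- **(R1)** $M/k^2\to\infty$ and $M/k^3\to0$.
- **(R2)** $k\to\infty$ and $M/k^3\to\infty$, with $M=\infty$ allowed.

**Theorem 1.** *Up to absolute constants, $V\asymp B^2/b$ for all $k$ and $M$. Moreover,*
$$V\sim\frac{4^k}{\sqrt{2\pi^3M}}\quad\text{in (R1)},\qquad V\sim\frac{2\cdot4^k}{e\sqrt\pi\,k^{3/2}}\quad\text{in (R2)}.$$

The function $\psi_j^2$ is concentrated on a window of width about $\sqrt k$ centred at $j+k/2$. Theorem 1 says that a $k$-monotone p.m.f. can put mass of order $1/b$, and no more, in such a window. The following p.m.f.s are asymptotically extremal.

**Example 1.** Let $x_*=\lfloor k/2\rfloor$ and $r=\lceil k/2\rceil$. With $P_l$ the Legendre polynomials, put
$$K(t,t')=\sum_{l=0}^{r-1}(2l+1)P_l(1-2t)P_l(1-2t').$$
In (R1) we take
$$p(x)\propto K(x/M,\,x_*/M)^2.\tag{2}$$
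This is a polynomial of degree less than $k$, so $\nabla^kp\equiv0$. In (R2) we take $\ell=\lfloor k^2/2\rfloor$ and
$$p(x)=\mathbf 1_{\{x\le\ell\}}\binom{\ell-x+k-1}{k-1}\Big/\binom{\ell+k}{k}.\tag{3}$$
This is one of the discrete splines of Lefèvre and Loisel (2013). Its difference $\nabla^kp(j)$ is positive at $j=\ell$ and zero elsewhere.

## 3 Minimax tests for $k$-monotonicity

### 3.1 Separation rates

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\varepsilon^*=\varepsilon^*(n,k,M)$ be the infimum of all $\varepsilon>0$ for which some test $\phi$, possibly randomised, satisfies
$$\mathrm E_p\phi\le\alpha\ \text{ for all }p\in\mathcal K,\qquad \mathrm E_q\phi\ge1-\beta\ \text{ whenever }\rho_k(q)\le-\varepsilon.$$
For finite $M$, requiring full support would not change $\varepsilon^*$. Indeed, $\mathrm E_p\phi$ is continuous in $p$, and mixing with the uniform p.m.f. merely rescales $\rho_k$.

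**Theorem 2.** *For all $k\ge1$, $k\le M\le\infty$ and $n\ge k$,*
$$\varepsilon^*\asymp B\sqrt{\frac{\log(eb)}{bn}},$$
*with constants depending only on $\alpha$ and $\beta$. Equivalently,*
$$\varepsilon^*\asymp\frac{2^k}{\sqrt n}\times\begin{cases}k^{-1/2},&M\le k^2,\\ M^{-1/4}\sqrt{\log(eM/k^2)},&k^2\le M\le k^3,\\ k^{-3/4}\sqrt{\log(ek)},&M\ge k^3.\end{cases}$$

When $b$ is bounded, the rate is attained by the following test, whose critical value depends on neither $M$ nor $p$.

**Proposition 1.** *Let $\kappa^2=A\sqrt{2/(k+1)}\asymp B^2$. For all $n$, $k$ and $M$, the test that rejects when $\sqrt n\,\rho_k(\widehat p_n)<-\kappa/\sqrt\alpha$ has level at most $\alpha$. Its power at $q$ is at least $1-\beta$ if $\sqrt n\,\rho_k(q)<-\kappa(\alpha^{-1/2}+\beta^{-1/2})$.*

### 3.2 Test statistic and sharp constants

For $b>1$ put $t_n=\sqrt{2V\log b/n}$. Given $\delta\in(0,1)$, consider the test that rejects when
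$$\rho_k(\widehat p_n)<-(1+\delta)t_n\qquad\text{or}\qquad\sup_{j\in\mathcal S_k}v_j(\widehat p_n)>2V.\tag{4}$$
The second condition detects alternatives that are too concentrated to be $k$-monotone.

**Proposition 2.** *Let $b\to\infty$ and $n\ge k$, and fix $\delta\in(0,1)$.*

1. *Both maximal error probabilities of the test (4), for $\mathcal K$ against $\{\rho_k\le-(1+2\delta)t_n\}$, tend to zero.*
2. *There is an absolute constant $c>0$ such that, for any tests of $\mathcal K$ against $\{\rho_k\le-ct_n\}$, the sum of the two maximal error probabilities is at least $1-o(1)$. In (R1) and (R2) this holds with $c=1-\delta$.*

**Theorem 3.** *Let $n\ge k$. Then*
$$n\varepsilon^{*2}\sim\frac{4^k\log(M/k^2)}{\sqrt{2\pi^3M}}\quad\text{in (R1)},\qquad n\varepsilon^{*2}\sim\frac{2\cdot4^k\log k}{e\sqrt\pi\,k^{3/2}}\quad\text{in (R2)}.$$

### 3.3 Comparison with Balabdaoui and Di Noia (2024)

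The square of the bound (1) exceeds $\varepsilon^{*2}$ by a factor of order $\sqrt k\log(ed_k)$ when $M\le k^2$. The factor is of order $k\log(eM)/\log(ek)$ when $M\ge k^3$. Theorem 2 shows that these gains can be achieved and that no larger ones can. It also replaces the requirement $n\gtrsim d_k^3$ by $n\ge k$.

Their test rejects when $\sqrt n\,\rho_k(\widehat p_n)$ falls below an estimated $\alpha$-quantile of a minimum of Gaussian variables. Against local alternatives and for large $b$, it already reaches the threshold $t_n$.

**Corollary 1.** *Given $\alpha<1/2$, $\beta$ and $\delta>0$, there is $b_0$ with the following property. Fix $k$ and $M<\infty$ with $b\ge b_0$. Suppose that $q_n\to p$, where $p\in\mathcal K$ is positive on $\mathcal S$, and that $\rho_k(q_n)\le-(1+\delta)t_n$. Then the test of Balabdaoui and Di Noia has power at least $1-\beta-o(1)$ at $q_n$.*

**Remark 1.** The constants in their Theorem 4 cannot stand as stated. Write $z_\gamma$ for the standard normal $\gamma$-quantile. Take $k=1$, $M=3$, $\alpha=0.05$, $\beta=0.01$, $\xi=10^{-4}$ and
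$$p=(\tfrac12-\xi,\ \tfrac12-\xi,\ \xi,\ \xi),\qquad q_n=p+\frac{3.1}{2\sqrt n}(-1,1,0,0).$$
For large $n$, that theorem, with its parameter $r$ equal to $1$, promises power $0.99$ as soon as
$$\sqrt n|\rho_1|\ge2\sqrt\xi\,z_{0.995}+\sqrt2\,z_{1-0.05/3}\approx3.06.$$
This holds for $q_n$. By the Neyman–Pearson lemma and local asymptotic normality, however, every test of asymptotic level $\alpha$ at $p$ has limiting power at most $\Phi(3.1/\sqrt{1-2\xi}-z_{0.95})<0.93$. The factor $\sqrt\xi$ enters their proof through a lower bound on a standard deviation, at a step where an upper bound is needed.

## 4 Testing monotonicity

For $k=1$ we have $b=1$, so the sharp constants above do not apply. The constant can nevertheless be found.

**Theorem 4.** *Let $k=1$ and fix $1\le M<\infty$. Suppose that $\alpha,\beta<1/2$ and $z_{1-\alpha}(z_{1-\alpha}+z_{1-\beta})\ge4$. Then*
$$\lim_{n\to\infty}\sqrt n\,\varepsilon^*=z_{1-\alpha}+z_{1-\beta}.$$

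The assumption holds whenever $\alpha\le0.05$ and $\beta\le0.2$. The limit is that of a single one-sided test, so no correction for multiplicity appears.

## 5 Proofs

### Lemmas

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We use the standard estimates
$$\binom kl\le CBe^{-c(l-k/2)^2/k},\qquad\Big|\binom kl-\binom k{l-1}\Big|\le\frac{CB}{\sqrt k}e^{-c(l-k/2)^2/k}.\tag{5}$$
The second follows from the first and the identity $\binom kl-\binom k{l-1}=\frac{k+1-2l}{k+1}\binom{k+1}l$.

Call a sequence $p\ge0$ on $\{0,\dots,M\}$ *admissible with sign* $\sigma\in\{-1,1\}$ if its sum is at most $1$ and $\sigma\nabla^kp\ge0$. Restriction to a subinterval preserves admissibility. So does reflection, which multiplies $\sigma$ by $(-1)^k$. In Lemmas 1 and 3 we take $M$ finite; for $M=\infty$ they are applied to a sufficiently long initial segment.

Every divided difference of order $k$ on the grid is a convex combination of those on consecutive points (Popoviciu, 1934). For admissible $p$, its product with $\sigma(-1)^k$ is therefore non-negative. Let $\omega$ be a polynomial of degree $k-j$ with leading coefficient $\gamma$ and simple zeros $y_i$ on the grid. For other distinct grid points $z_0,\dots,z_j$, the explicit formula for divided differences gives
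$$\frac{p[z_0,\dots,z_j,(y_i)]}{\gamma}=\Big(\frac p\omega\Big)[z_0,\dots,z_j]+\sum_i\frac{p(y_i)}{\omega'(y_i)\prod_l(y_i-z_l)}.\tag{6}$$

**Lemma 1.** *Let $M\ge4k^2$, let $p$ be admissible and let $0<x<M$. Put $d=\min(x,M-x,k)$ and $D=\min(d,\sqrt{dM}/k)$. Then*
$$p(x)\le C/D,\qquad|p(x\pm1)-p(x)|\le C/D^2.$$

*Proof.* We may assume that $x\le M/2$ and that $D$, and hence $k$, exceeds a large absolute constant. Set
$$s=\Big\lfloor\min\Big(\frac d{32},\frac M{4k^2}\Big)\Big\rfloor,\qquad m_0=\Big\lfloor\sqrt{\frac d{32s}}\Big\rfloor,$$
and let $m\in\{m_0,m_0+1\}$. Then $s,m\ge1$, $sm\asymp D$ and $s(m+1)^2\le9d/32$. In particular, $(m+1)^2\le(k-2)/2$.

Fix an integer $z$ with $|z-x|\le d/2$. Let $\mathcal A$ be the set of integers $a$ such that
$$u=\sqrt{(\zeta-a)/s}\in[m+\tfrac13,\,m+\tfrac23]\quad\text{for all }\zeta\in[z,z+1].$$
Then $|\mathcal A|\ge s(2m+1)/3-2\ge cD$. For $a\in\mathcal A$, the nodes $y_i=a+si^2$, $0\le i\le k-2$, lie in $\{0,\dots,M\}$. They are the zeros of the polynomial
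$$\omega(\zeta)=u^2\prod_{i=1}^{k-2}\Big(1-\frac{u^2}{i^2}\Big)=\frac{u\sin\pi u}{\pi\,\Pi(u)},\qquad\Pi(u)=\prod_{i\ge k-1}\Big(1-\frac{u^2}{i^2}\Big),$$
whose leading coefficient has sign $(-1)^k$.

Since $0<\Pi\le1$ on $[0,k-2]$, differentiation gives $|\omega'(y_i)|\ge1/(2s)$. For $\zeta\in[z,z+1]$ we have $\Pi(u)\ge1-u^2/(k-2)\ge1/2$. On this interval $\omega$ has sign $(-1)^m$, and
$$|\omega|\le Cm,\qquad|y_i-\zeta|\ge c\,sm(1+|i-m|),$$
$$\Big|\frac{\omega'}{\omega}\Big|=\frac1{2su}\Big|\frac1u+\pi\cot\pi u+\sum_{i\ge k-1}\frac{2u}{i^2-u^2}\Big|\le\frac CD.$$

Apply (6) with $z_0=z$ and $z_1=z+1$. The left-hand side multiplied by $\sigma$ is non-negative. Multiplying by $|\omega(z+1)|$ and using the bounds above, we obtain
$$\sigma(-1)^m\big(p(z+1)-p(z)\big)\ge-\frac CD\Big(p(z)+\sum_i\frac{p(a+si^2)}{(1+|i-m|)^2}\Big).$$
Now average over $a\in\mathcal A$. For each $i$, the average of $p(a+si^2)$ is at most $1/|\mathcal A|\le C/D$. Both parities of $m$ are available, so
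$$|p(z+1)-p(z)|\le\frac CD\Big(p(z)+\frac1D\Big).\tag{7}$$

Iterating (7) shows that $p(z)+1/D\ge c\,p(x)$ for $x\le z\le x+D/2$. Summing over these $z$ gives $p(x)\le C/D$. The bound on the increments follows from (7) at $z=x$ and $z=x-1$. ∎

Lemma 1 has the following consequence. If $M\ge4k^2$, $p\in\mathcal K$ and $j\in\mathcal S_k$, then for each fixed $c>0$,
$$\sum_xp(x)e^{-c(x-j-k/2)^2/k}\le C/b.\tag{8}$$
Indeed, $p(x)\le C/(b\sqrt k)$ when $|x-j-k/2|\le k/4$, and the other points contribute at most $e^{-ck/16}$.

**Lemma 2.** *Suppose that $t\to0$ and $k\sqrt t\to\infty$.*

1. *$K(t,t)\sim k/(2\pi\sqrt t)$.*
2. *Let $f\ge0$ be a polynomial on $[0,1]$ with $\int_0^1f\le1$. Suppose that $f^{(k)}$ does not change sign, and that $f^{(k)}\ge0$ if $k$ is even. Then $f(t)\le(1+o(1))k/(2\pi\sqrt t)$, uniformly in $f$.*

*Proof.* 1. Write $1-2t=\cos\theta$, so that $\theta\sim2\sqrt t$ and $r\theta\to\infty$. For $l\ge1/\theta$, Theorem 8.21.13 of Szegő (1975) gives
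$$P_l(\cos\theta)=\sqrt{\frac2{\pi l\sin\theta}}\Big\{\cos\big((l+\tfrac12)\theta-\tfrac\pi4\big)+O\Big(\frac1{l\theta}\Big)\Big\}.$$
For smaller $l$ we use $|P_l|\le1$. Summation yields $K(t,t)=2r/(\pi\sin\theta)+O(\theta^{-2}\log(r\theta))$, which proves the claim.

2. If $k$ is even, take the $r$-point Gauss–Legendre rule on $[0,1]$. If $k$ is odd, take the $r$-point Radau rule, with a node at $0$ when $f^{(k)}\ge0$ and at $1$ otherwise. In each case the rule is a lower bound for $\int_0^1f$ (Wąsowicz, 2008, Corollary 16). It is exact in degree $2r-2$, so the weight of a node $t'$ is $1/K(t',t')$.

In the variable $1-2t$, the nodes are the zeros of $P_r$ or of $P_r\pm P_{r-1}$. By interlacing, each closed interval between consecutive zeros of $P_r$ contains a node. The $\nu$-th zero of $P_r(\cos\theta)$ lies between $(\nu-\frac12)\pi/(r+\frac12)$ and $\nu\pi/(r+\frac12)$ (Szegő, 1975, Theorem 6.21.2). Hence there is a node $t'\ge t$ with $t'\sim t$.

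Apply the rule to $y\mapsto Tf(Ty)$ with $T=t/t'$, and discard all nodes except $t'$. This gives $Tf(t)\le K(t',t')$, and point 1 completes the proof. ∎

Define
$$\mu=\frac1\pi\sqrt{\frac k{2M}}\quad\text{in (R1)},\qquad\mu=\frac2{ek}\quad\text{in (R2)}.$$
In both regimes $\mu\asymp1/(b\sqrt k)$.

**Lemma 3.** *In (R1) and (R2), $p(x)\le(1+o(1))\mu$ uniformly over $p\in\mathcal K$ and over $x$ with $\min(x,M-x)\ge k/2-k^{2/3}$.*

*Proof.* Reflect $p$ if necessary so that $x\le M/2$. If $x>k$, delete the first $x-k$ points and relabel. We obtain an admissible sequence on $\{0,\dots,M'\}$, with $\sigma=1$ if $k$ is even, and with
$$M/2\le M'\le M,\qquad(1-o(1))k/2\le x\le k,\qquad xM'\ge(1-o(1))kM/2.$$

*Regime (R1).* Consider the normalised Bernstein polynomial
$$f(t)=(M'+1)\sum_ip(i)\binom{M'}it^i(1-t)^{M'-i}.$$
Its integral is at most $1$. Its $k$-th derivative is a positive multiple of a Bernstein polynomial with coefficients $(-1)^k\nabla^kp(j)$. Thus Lemma 2 applies at $t=x/M'$ and gives
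$$\frac{f(t)}{M'+1}\le(1+o(1))\frac k{2\pi\sqrt{xM'}}\le(1+o(1))\mu.$$
The left-hand side equals $\mathrm Ep(Y)$ for a binomial variable $Y$ with mean $x$ and variance at most $k$. By Lemma 1, the increments of $p$ within distance $k/8$ of $x$ are at most $C/(b^2k)$. Chebyshev's inequality now gives
$$\mathrm Ep(Y)\ge\Big(1-\frac{64}k\Big)p(x)-\frac C{b^2\sqrt k}.$$
The last term is $o(\mu)$, which proves the claim.

*Regime (R2).* It suffices to show that $\limsup xp(x)\le1/e$. Let $F_k$ be the piecewise linear function with $F_k(i/x)=xp(i)$. By Lemma 1, these functions are uniformly bounded and uniformly Lipschitz on compact subsets of $(0,\infty)$. Every subsequence therefore has a further subsequence along which $\sigma$ is constant and $F_k\to F$ locally uniformly. The limit satisfies $F\ge0$ and $\int F\le1$.

Fix $j\ge0$ and $0<u_0<\dots<u_j$. Put $z_l=\lfloor xu_l\rfloor$ and $s=\lfloor M'/(2k^2)\rfloor$, so that $s/x\to\infty$. For $0\le a<s$, the node sets $\{y_i=a+si^2:1\le i\le k-j\}$ lie in $\{0,\dots,M'\}$ and are pairwise disjoint. Choose $a$ with $\sum_ip(y_i)\le1/s$, and let
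$$\omega(\zeta)=\prod_{i=1}^{k-j}\Big(1-\frac{\zeta-a}{si^2}\Big).$$
As in Lemma 1, the product formula for the sine gives $|\omega'(y_i)|\ge1/(2si^2)$. Also $1\le\omega(0)\le C$, $\omega(z_l)/\omega(0)\to1$ and, eventually, $y_i-z_l\ge si^2/2$. The sum in (6) is therefore at most $2^{j+2}s^{-j-1}$ in absolute value.

The leading coefficient of $\omega$ has sign $(-1)^{k-j}$. Multiplying (6) by $x^{j+1}\omega(0)$ and passing to the limit, we obtain
$$\sigma(-1)^jF[u_0,\dots,u_j]\ge0.$$
If $\sigma=-1$, the case $j=0$ gives $F=0$. If $\sigma=1$, then $F$ is completely monotone. By Bernstein's theorem (Widder, 1941, Chapter IV), $F(u)=\int e^{-\lambda u}\,d\nu(\lambda)$ for a measure $\nu\ge0$. Since $\lambda e^{-\lambda}\le1/e$,
$$F(1)\le\frac1e\int\frac{d\nu(\lambda)}\lambda=\frac1e\int_0^\infty F\le\frac1e.\qquad∎$$

**Lemma 4.** *For all $k$ and $M$, some $p\in\mathcal K$ satisfies $\nabla^kp(0)=0$ and $v_0(p)\ge cB^2/b$.*

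*If $b\to\infty$, put $J=\lfloor b\sqrt k/\log b\rfloor$. Then $p$ can be chosen so that $\nabla^kp(j)=0$ and $v_j(p)\ge cB^2/b$ for all $0\le j\le J$. In (R1) and (R2), the last bound can be replaced by $v_j(p)\ge(1-o(1))A\mu$.*

*Proof.* For bounded $k$, take $p=(k,1,0,\dots)/(k+1)$, which has $v_0(p)=k$. Let $k$ be large. We may assume that $M\ge4k^2$. Indeed, $b\le2$ when $M=4k^2$, and restricting a p.m.f. to a shorter initial segment and renormalising does not decrease $v_0$.

Suppose first that $M\le\eta_0k^3$, where $\eta_0$ is a small absolute constant, and use (2). Put $t_*=x_*/M$ and $g=K(\cdot,t_*)/\sqrt{K(t_*,t_*)}$. Then $\|g\|_2=1$ in $L^2[0,1]$, and $g(1)^2\le K(1,1)=r^2$. The $L^2$ Markov inequality (Hille, Szegő and Tamarkin, 1937) gives $\|g'\|_2\le Cr^2$. Comparing the sum with the integral,
$$\sum_{x=0}^Mg(x/M)^2\le M+\int_0^1|(g^2)'|+g(1)^2\le M+Ck^2.$$
Hence $p(x_*)\ge K(t_*,t_*)/(M+Ck^2)$. By Lemma 2, this is at least $c/(b\sqrt k)$, and at least $(1-o(1))\mu$ in (R1).

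If $M>\eta_0k^3$, use (3). Then
$$p(x_*)=\frac k{\ell+k}\prod_{i<x_*}\frac{\ell-i}{\ell-i+k-1}\sim\frac2{ek},$$
so again $p(x_*)\ge c/(b\sqrt k)$.

In both cases $\nabla^kp(j)=0$ for $j\le k$. For $|x-x_*|\le k/5$, Lemma 1 gives
$$|p(x)-p(x_*)|\le C\frac{|x-x_*|}{b\sqrt k}\,p(x_*).$$
Summing $\binom kx^2p(x)$ over $|x-x_*|\le c\sqrt k$ proves the first assertion.

If $b\to\infty$, then $J=o(k)$, and $p(x)\sim p(x_*)$ uniformly for $|x-x_*|\le2J$. Since $J/\sqrt k\to\infty$, we also have $\sum_{|l-x_*|\le J}\binom kl^2\sim A$. Thus $v_j(p)\ge(1-o(1))Ap(x_*)$ for $0\le j\le J$. ∎

### Proof of Theorem 1

Lemma 4 gives $V\ge cB^2/b$. If $M<4k^2$, the reverse bound follows from $V\le B^2$. Otherwise it follows from (5) and (8).

In (R1) and (R2), split $v_j(p)=\sum_l\binom kl^2p(j+l)$ according to whether $|l-k/2|\le k^{2/3}$. Lemma 3 and (5) give
$$V\le(1+o(1))A\mu+CB^2e^{-ck^{1/3}}=(1+o(1))A\mu.$$
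Lemma 4 gives the matching lower bound. Finally, $A\sim4^k/\sqrt{\pi k}$. ∎

### Proof of Proposition 1

Let $p$ be any p.m.f. For $j\in\mathbb Z$ put
$$Y_j=(-1)^j\sqrt n\sum_x\psi_j(x)\big(\widehat p_n(x)-p(x)\big).$$
Since $(-1)^j\psi_j(x)=(-1)^x\binom k{x-j}$,
$$\sum_j\mathrm EY_j^2\le A,\qquad\sum_j\mathrm E(Y_{j+1}-Y_j)^2\le\sum_l\Big(\binom kl-\binom k{l-1}\Big)^2=\frac{2A}{k+1}.$$
Almost surely $Y_j\to0$ in both directions, so $2\sup_jY_j^2\le\sum_j|Y_{j+1}^2-Y_j^2|$. The Cauchy–Schwarz inequality gives $\mathrm E\sup_jY_j^2\le\kappa^2$. Both claims now follow from Markov's inequality, because $\sqrt n\,|\rho_k(\widehat p_n)-\rho_k(p)|\le\sup_j|Y_j|$. ∎

### Proof of Proposition 2

As $n\ge k\ge b^2$, we have $b\log b/n\to0$. By Theorem 1, $Bt_n=o(V)$.

*1. Type I error.* We show that, with probability tending to one uniformly over $p\in\mathcal K$,
$$\sup_j|\nabla^k\widehat p_n(j)-\nabla^kp(j)|\le(1+\delta)t_n,\qquad\sup_j|v_j(\widehat p_n)-v_j(p)|\le(1+\delta)Bt_n.\tag{9}$$
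Since $Bt_n=o(V)$, this implies that the size of (4) tends to zero.

Consider functions $g_j$, indexed by consecutive integers, such that
$$|g_j|\le1,\qquad\mathrm E_pg_j^2\le w\asymp1/b,\qquad\sum_j\mathrm E_pg_j^2\le C\sqrt k.\tag{10}$$
Put $S_j=\sum_{i\le n}(g_j(X_i)-\mathrm E_pg_j)$ and $h=\lceil\sqrt k/\log b\rceil$. Let $U$ be the supremum of the averages of $|S_j|$ over $h$ consecutive indices. Set
$$\lambda=(1+\delta/2)\sqrt{\frac{2\log b}{nw}}\to0,\qquad\chi=e^\lambda-1-\lambda\sim\lambda^2/2.$$
The moment bound behind Bennett's inequality is $\mathrm Ee^{\pm\lambda S_j}\le\exp(n\chi\,\mathrm E_pg_j^2)$. By convexity, $e^{n\chi y}-1\le(y/w)e^{n\chi w}$ for $0\le y\le w$. Jensen's inequality then gives
$$\mathrm E\cosh(\lambda U)-1\le\frac1h\sum_j\big(\mathrm E\cosh(\lambda S_j)-1\big)\le\frac{C\sqrt k}{hw}e^{n\chi w}=b^{1+(1+\delta/2)^2+o(1)}.$$
On the other hand, $\cosh(\lambda^2nw)-1=b^{2(1+\delta/2)^2+o(1)}$. By Markov's inequality,
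$$P\Big(U>(1+\delta/2)\sqrt{2nw\log b}\Big)\to0.\tag{11}$$

Now take either $g_j=(-1)^j\psi_j/B$ or $g_j=\psi_j^2/B^2$, for $j\in\mathcal S_k$. Both families satisfy (10) with $w=V/B^2$. For a small constant $c_1$, the second estimate in (5) shows that $\tilde g_j=c_1\sqrt k\,(g_{j+1}-g_j)$ satisfies
$$|\tilde g_j(x)|\le e^{-c(x-j-k/2)^2/k}.$$
By (8), the family $(\tilde g_j)$ satisfies (10) with $w=C/b$. Let $\tilde U$ be its maximal average.

Every index of $\mathcal S_k$ lies in a run of $h+1$ consecutive indices, and every such run contains an index with $|S_j|\le U$. Therefore
$$\sup_j|S_j|\le U+\frac h{c_1\sqrt k}\,\tilde U.$$
Since $h/\sqrt k\to0$, applying (11) to $U$ and to $\tilde U$ proves (9).

*Type II error.* Let $\nabla^kq(j)\le-(1+2\delta)t_n$ for some $j$. If $v_j(q)\le4V$, Chebyshev's inequality shows that the first condition in (4) fails with probability at most
$$\frac{4V}{n\delta^2t_n^2}=\frac2{\delta^2\log b}\to0.$$
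If $v_j(q)>4V$, we use $\operatorname{Var}v_j(\widehat p_n)\le B^2v_j(q)/n$. The second condition then fails with probability at most
$$\frac{4B^2}{nv_j(q)}\le\frac{Cb}n\to0.$$

*2. Lower bound.* Take $p$ and $J$ from Lemma 4, and put
$$v=\min_{0\le j\le J}v_j(p),\qquad\varepsilon=(1-\delta)\sqrt{2v\log b/n}.$$
By Theorem 1 and Lemma 4, $v\ge cV$ in general, and $v\sim V$ in (R1) and (R2). As $\delta$ is arbitrary, it suffices to prove the claim at separation $\varepsilon$.

Let $\mathcal J$ consist of the multiples of $\lceil\sqrt k\log b\rceil$ in $[0,J]$. Then $N=|\mathcal J|=b^{1-o(1)}$. For $j\in\mathcal J$ define
$$q_j=p\,(1-\eta_j\psi_j),\qquad\eta_j=\varepsilon/v_j(p).$$
We have $\eta_jB\le C\sqrt{b\log b/n}\to0$ and $\mathrm E_p\psi_j=0$. Thus $q_j$ is a p.m.f., and $\nabla^kq_j(j)=-\varepsilon$.

Let $L_j=\prod_{i\le n}(1-\eta_j\psi_j(X_i))$ be its likelihood ratio. For distinct $j,j'\in\mathcal J$, (5) gives $|\psi_j\psi_{j'}|\le CB^2e^{-c\log^2b}$. Hence
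$$\mathrm E_pL_jL_{j'}=\big(1+\eta_j\eta_{j'}\mathrm E_p\psi_j\psi_{j'}\big)^n\le\exp\big(Cb\log b\;e^{-c\log^2b}\big)=1+o(1).\tag{12}$$

Expand $(1+y)\log(1+y)$ at $y=0$. Under $q_j$, the mean of $\log L_j$ is
$$(\tfrac12+o(1))\,n\eta_j^2v_j(p)\le\big((1-\delta)^2+o(1)\big)\log b,$$
and its variance is $O(\log b)$. Consequently $P_{q_j}(L_j>b^{1-\delta})\to0$, uniformly in $j$.

Put $\bar L=N^{-1}\sum_jL_j$ and $\tilde L=N^{-1}\sum_jL_j\mathbf 1\{L_j\le b^{1-\delta}\}$. Then $\mathrm E_p\tilde L\to1$, and (12) gives
$$\mathrm E_p\tilde L^2\le b^{1-\delta}/N+1+o(1)\to1.$$
Since $\bar L\ge\tilde L$ and $\mathrm E_p\bar L=1$, it follows that $\mathrm E_p|\bar L-1|\to0$. Every test therefore satisfies
$$\min_{j\in\mathcal J}\mathrm E_{q_j}\phi\le\mathrm E_p(\phi\bar L)\le\mathrm E_p\phi+o(1).\qquad∎$$

### Proof of Theorems 2 and 3

Suppose that Theorem 2 fails. Then the ratio of its two sides tends to $0$ or $\infty$ along some sequence. We may assume that along this sequence either $b\to\infty$ or $b$ is bounded. The first case contradicts Proposition 2 and Theorem 1.

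In the second case, Proposition 1 gives the upper bound. For the lower bound, take $p$ from the first assertion of Lemma 4, and let
$$q=p\,(1-\eta\psi_0),\qquad\eta=\frac{c_2}{B\sqrt n},\qquad0<c_2\le1.$$
The $\chi^2$ divergence between the two samples is $(1+\eta^2v_0(p))^n-1\le e^{c_2^2}-1$. For $c_2$ small enough in terms of $\alpha$ and $\beta$, their total variation distance is below $1-\alpha-\beta$. Hence
$$\varepsilon^*\ge\eta v_0(p)\ge\frac{c\,c_2B}{b\sqrt n},$$
which is of the required order because $b$ is bounded. This contradiction proves Theorem 2.

In (R1) and (R2), Proposition 2 gives $n\varepsilon^{*2}\sim2V\log b$. Theorem 3 follows from Theorem 1, since $2\log b$ equals $\log(M/k^2)$ in (R1) and $\log k$ in (R2). ∎

### Proof of Corollary 1

Let $(Z_j)$ be the Gaussian limit of $\sqrt n\,(\nabla^k\widehat p_n-\nabla^kp)$ under $p$, and put $\tau=\sqrt{2V\log b}$. The bound (9) is uniform over $n\ge k$ and $p\in\mathcal K$. For $b_0$ large enough, letting $n\to\infty$ in it gives
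$$P\Big(\min_jZ_j<-(1+\delta/3)\tau\Big)\le\alpha/2.$$

The critical value of Balabdaoui and Di Noia is at least the estimated $\alpha$-quantile of the minimum over all indices. Under $q_n$, the support and the covariance matrix are estimated consistently. The critical value is therefore at least $-(1+\delta/2)\tau$ with probability tending to one.

Apply Chebyshev's inequality at an index attaining $\rho_k(q_n)$. The type II error is at most $2/(\delta^2\log b)+o(1)$, and the first term is at most $\beta$ for large $b_0$. ∎

### Proof of Theorem 4

Put $c_0=z_{1-\alpha}+z_{1-\beta}$. For the lower bound, compare
$$p=(\tfrac12,\tfrac12,0,\dots)\qquad\text{with}\qquad q_n=p+\frac c{2\sqrt n}(-1,1,0,\dots),$$
for which $\rho_1(q_n)=-c/\sqrt n$. The power of the Neyman–Pearson test tends to $\Phi(c-z_{1-\alpha})$, which is less than $1-\beta$ when $c<c_0$.

For the upper bound, fix $c'>c>c_0$. Reject when, for some $j\in\mathcal S_1$,
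$$\sqrt n\,\nabla^1\widehat p_n(j)<-c+z_{1-\beta}\sqrt{v_j(\widehat p_n)}.$$
Here $v_j(p)=p(j)+p(j+1)\le1$, so the threshold is negative. By compactness, it suffices to bound the errors along convergent sequences of p.m.f.s.

Let $p_n\to p$ within $\mathcal K$. An index with $p(j)>p(j+1)$ or $v_j(p)=0$ causes rejection with probability tending to zero. For any other index put $s_j=\sqrt{2p(j+1)}\le1$. By the central limit theorem, its limiting rejection probability is at most
$$1-\Phi(c/s_j-z_{1-\beta})\le\alpha\theta\exp\{-z_{1-\alpha}c_0(1/s_j-1)\}\le\alpha\theta s_j^4,\qquad\theta=e^{-z_{1-\alpha}(c-c_0)}<1.$$
We used $1-\Phi(z+y)\le(1-\Phi(z))e^{-zy}$ for $y\ge0$, then $1/s-1\ge-\log s$ and $z_{1-\alpha}c_0\ge4$. Since $p$ is non-increasing,
$$\sum_js_j^4\le4\sum_{i\ge1}p(i)^2\le4p(0)(1-p(0))\le1.$$
The size is therefore below $\alpha$ for large $n$.

Finally, let $q_n\to q$ with $\nabla^1q_n(j)\le-c'/\sqrt n$ for a fixed $j$. The variable $\sqrt n\,(\nabla^1\widehat p_n(j)-\nabla^1q_n(j))$ is asymptotically centred normal, possibly degenerate, with variance at most $v_j(q)\le1$. The limiting power is at least $\Phi(z_{1-\beta}+c'-c)>1-\beta$. Letting $c'\downarrow c_0$ completes the proof. ∎

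## 6 Conclusions

For $n\ge k$, the separation bound of Balabdaoui and Di Noia can be improved to the rate in Theorem 2 and no further. The factor $2^k$ is intrinsic, whereas the growth with the support size is not. The two phase transitions reflect how tightly a $k$-monotone p.m.f. can concentrate at distance $k/2$ from an endpoint. Polynomials are asymptotically extremal for $k^2\ll M\ll k^3$, and a spline with one knot is asymptotically extremal for $M\gg k^3$. For $M\asymp k^3$, and for bounded $b$ outside the setting of Theorem 4, we have determined the rate but not the constant.
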